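# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR A LINE SEARCH FILTER SEQUENTIAL ADAPTIVE CUBIC REGULARIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gao's local convergence theorem for a line search filter cubic regularization method for equality constrained optimization. The hypotheses are Gao's. In particular, the iterates converge to a regular KKT point $x_*$ satisfying the second order sufficient condition, and the model Hessians are positive semidefinite on the constraint null spaces and satisfy a Dennis–Moré condition. The tangential subproblems are solved exactly, as in the original proof, or by descent steps whose residual is negligible relative to the trial step. We prove that the full corrected step is eventually always accepted and that convergence is Q-superlinear. The argument compares trial points with the filter through the single function $\max\{\|c(x)\|,\,f(x)-f(x_*)\}$. It needs only Taylor's theorem and compactness.

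**Keywords.** Cubic regularization; Filter method; Maratos effect; Quadratic growth; Superlinear convergence.

**2020 MSC.** 49M37, 65K05, 90C30.

## 1. INTRODUCTION

Adaptive cubic regularization [1] controls the length of a step by a cubic term in the model. A filter [2] decides whether to accept the step without using a penalty parameter. Pei et al. [3] combined the two for equality constrained problems. Gao [4, Theorem 3.10] proved that a variant with second order corrections eventually takes full steps and converges superlinearly. For fast local convergence of other filter methods, see [5–9]. For a cubic method with a merit function, see [10].

The main difficulty is that the filter remembers earlier iterates, any of which might block a good step. Gao's proof follows the scheme of Wächter and Biegler [5], and these two papers are the closest earlier work. It uses nine lemmas, an exact penalty function and its model at three coupled parameter values, estimates spanning up to four iterations, and an induction on three statements. The rate is then quoted from [11].

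We reverse the order of the argument. First we show that the full trial point is superlinearly closer to the solution $x_*$, whether or not it is accepted. Then we deduce acceptance by means of
$$E(x)=\max\{\|c(x)\|,\ f(x)-f(x_*)\},$$
where $f$ is the objective and $c$ the constraint function. At the full trial point, $E$ is $o(\|x_k-x_*\|^2)$. On the region that $x_k$ can add to the filter, $E$ is at least a fixed multiple of $\|x_k-x_*\|^2$. An induction on one scalar inequality finishes the proof. No penalty function, Cauchy decrease estimate or external convergence theorem is needed.

Several ingredients are known, and we reprove them where they are used. The function $E$ is the improvement function of constrained bundle methods, which have been combined with filters in [12]. Lemma 3.1 is the classical argument for second order sufficiency; see [13]. The first half of Lemma 3.2 is a Dennis–Moré argument in the manner of Boggs, Tolle and Wang [11]. That feasible iterates never enter the filter is shown in [14] and [3, Lemma 3.11]. As we recall it, Ulbrich's analysis [6] of a different filter also uses quadratic growth to compare a fast step with filter entries. Our contribution is to reduce all the acceptance tests to comparisons of $E$.

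Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For scalars or vectors $v_k$, we write $v_k=O(s_k)$ if $\|v_k\|\le Cs_k$ for large $k$, and $v_k=o(s_k)$ if this holds with constants $C_k\to0$.

## 2. DESCRIPTION OF THE ALGORITHM

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, with $m\le n$, be twice continuously differentiable. The problem is
$$\text{minimize } f(x)\quad\text{subject to } c(x)=0. \tag{2.1}$$
Write $A(x)$ for the $m\times n$ Jacobian of $c$, and put $g=\nabla f$, $h=\|c\|$ and $\mathscr L(x,\lambda)=f(x)-\lambda^Tc(x)$. The symbols $f_k,g_k,c_k,h_k,A_k$ denote values at $x_k$. For a symmetric matrix $H_k$ and a weight $\sigma_k>0$, the model is
$$m_k(d)=f_k+g_k^Td+\tfrac12d^TH_kd+\tfrac13\sigma_k\|d\|^3 .$$
The constants below satisfy
$$\beta_1,\beta_2,\beta_3,\kappa_h>0,\qquad \gamma_h,\gamma_f,\mu\in(0,1),\qquad \mu_\alpha\in(0,1],\qquad \tau\ge1,\qquad 0<\phi<\tau .$$
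These ranges contain those of [4], where $\phi<\frac12$ and $\mu<\frac12$. The range of $\mu_\alpha$ is taken from [3].

**The steps.** Let $A_k^+=A_k^T(A_kA_k^T)^{-1}$. The normal step $n_k=-A_k^+c_k$ is subject to the test
$$\|n_k\|\le\beta_1\min\{1,\beta_2\sigma_k^{-\beta_3/2}\}\,\sigma_k^{-1/2}. \tag{2.2}$$
Let the columns of $N_k$ be an orthonormal basis of $\ker A_k$. The trial step is $d_k=n_k+t_k$, where $t_k=N_kt_k^N$ and $t_k^N$ minimizes, exactly or approximately,
$$q_k(z)=(g_k+H_kn_k)^TN_kz+\tfrac12z^TN_k^TH_kN_kz+\tfrac13\sigma_k\|z\|^3 .$$
We require only that
$$\nabla q_k(t_k^N)=o(\|d_k\|),\qquad\text{and}\qquad q_k(t_k^N)<0\ \text{ whenever }\nabla q_k(0)\ne0. \tag{2.3}$$
Exact minimizers satisfy (2.3). Approximate minimizers are mentioned in [4] without a residual tolerance, but the proof there uses $\nabla q_k(t_k^N)=0$ (see [4, Lemma 3.5]). Remark 3.6 shows that the tolerance in (2.3) cannot be relaxed.

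The second order correction and the full trial point are
$$w_k=-A_k^+c(x_k+d_k),\qquad y_k=x_k+d_k+w_k .$$
By construction,
$$A_kd_k=-c_k,\qquad N_k^Td_k=t_k^N,\qquad A_kw_k=-c(x_k+d_k). \tag{2.4}$$

**The tests.** The filter $\mathscr F_k\subset\mathbb R^2$ is a set of forbidden values of $(h,f)$. Iteration $k$ may add to it the region
$$\mathscr G_k=\{(a,b):\ a\ge(1-\gamma_h)h_k,\ \ b\ge f_k-\gamma_fh_k\}.$$
Put $\Delta_k=f_k-m_k(d_k)$. The switching condition for a step size $\alpha>0$ is
$$\Delta_k\ge0\quad\text{and}\quad\Delta_k^\tau(\alpha\sqrt{\sigma_k})^{\tau-1}>\kappa_hh_k^\phi. \tag{2.5}$$
If $\Delta_k>0$ and $g_k^Td_k<0$, the least admissible step size is
$$\alpha_k^{\min}=\mu_\alpha\min\left\{\gamma_h,\ \frac{\gamma_fh_k}{-g_k^Td_k},\ \frac{\kappa_hh_k^\phi\,\sigma_k^{(1-\tau)/2}}{D_k^\tau}\right\}, \tag{2.6}$$
where $D_k=-g_k^Td_k$ if $d_k^TH_kd_k\ge0$, and $D_k=\Delta_k$ otherwise. In all other cases $\alpha_k^{\min}=\mu_\alpha\gamma_h$. Thus $\alpha_k^{\min}<1$ always.

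**Algorithm 1** (Gao [4]). Start from $x_0$, $H_0$, $\sigma_0$ and $\mathscr F_0=\{(a,b):a\ge h_{\max}\}$, where $h_{\max}>h_0$.

- **Step 1.** Stop if $x_k$ is a KKT point. If (2.2) fails, go to Step 3. Otherwise compute $d_k$ and $w_k$, and set $\alpha=1$.
- **Step 2 (line search).**
  - (a) If $\alpha<\alpha_k^{\min}$, go to Step 3. Otherwise put $\bar x=x_k+\alpha d_k+\alpha^2w_k$.
  - (b) If $(h(\bar x),f(\bar x))\in\mathscr F_k$, go to (e).
  - (c) If (2.5) holds and $f(\bar x)\le f_k-\mu\Delta_k$, set $x_{k+1}=\bar x$ and $\mathscr F_{k+1}=\mathscr F_k$, and go to Step 4.
  - (d) If (2.5) fails, and either $h(\bar x)\le(1-\gamma_h)h_k$ or $f(\bar x)\le f_k-\gamma_fh_k$, set $x_{k+1}=\bar x$ and $\mathscr F_{k+1}=\mathscr F_k\cup\mathscr G_k$, and go to Step 4.
  - (e) Reduce $\alpha$ by a backtracking factor and return to (a).
- **Step 3 (restoration).** Obtain $x_{k+1}$ from a feasibility restoration procedure, and set $\mathscr F_{k+1}=\mathscr F_k\cup\mathscr G_k$.
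- **Step 4.** Choose $\sigma_{k+1}$ and $H_{k+1}$, increase $k$, and return to Step 1.

The proof applies to any backtracking, restoration and update rules for which the assumptions below hold, so we omit the particular rules of [4].

## 3. LOCAL CONVERGENCE RATE

We use the assumptions of [4], with transposes and the sign of the multiplier matched to the definitions of $A$ and $\mathscr L$.

**Assumptions L.** Algorithm 1 produces an infinite bounded sequence $\{x_k\}$, with $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}$, and the following hold.

- (L1) $x_k\to x_*$, a KKT point of (2.1) with multiplier $\lambda_*$.
- (L2) Each $H_k$ is positive semidefinite on $\ker A_k$.
- (L3) The smallest singular value of $A_k$ is at least $M_A>0$, and $\|H_k\|\le M_H$.
- (L4) $W:=\nabla^2_{xx}\mathscr L(x_*,\lambda_*)$ is positive definite on $\ker A(x_*)$.
- (L5) $\big(H_k+\sigma_k\|d_k\|I-\nabla_{xx}^2\mathscr L(x_k,\lambda_*)\big)d_k=o(\|d_k\|)$.

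Put
$$e_k=x_k-x_*,\qquad f_*=f(x_*),\qquad E(x)=\max\{h(x),f(x)-f_*\},\qquad E_k=E(x_k).$$
Then $0\le E_k\to0$. Also $e_k\neq0$, because the algorithm does not stop. By (L3), $\|A_k^+\|\le1/M_A$, so $n_k\to0$. Since $\sigma_k\le\sigma_{\max}$, test (2.2) holds for large $k$. For such $k$ the line search begins by trying $y_k$.

Taylor expansion of $c$, $\nabla_x\mathscr L(\cdot,\lambda_*)$ and $\mathscr L(\cdot,\lambda_*)$ at $x_*$ gives
$$c_k=A_ke_k+o(\|e_k\|),\qquad g_k=A_k^T\lambda_*+We_k+o(\|e_k\|), \tag{3.1}$$
$$f(x)-f_*=\lambda_*^Tc(x)+\tfrac12(x-x_*)^TW(x-x_*)+o(\|x-x_*\|^2)\quad(x\to x_*). \tag{3.2}$$

The three lemmas concern, in turn, the current iterate, the trial point and the filter.

**Lemma 3.1.** *Under Assumptions L, there is $\kappa>0$ such that $E_k\ge\kappa\|e_k\|^2$ for all large $k$.*

*Proof.* Otherwise, along a subsequence, $E_k=o(\|e_k\|^2)$ and $e_k/\|e_k\|$ tends to a unit vector $p$. On this subsequence $c_k=o(\|e_k\|^2)$, so $A(x_*)p=0$ by (3.1). Dividing (3.2) at $x=x_k$ by $\|e_k\|^2$ and using $f_k-f_*\le E_k$, we get $p^TWp\le0$. This contradicts (L4). □

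**Lemma 3.2.** *Under Assumptions L and (2.3), the vectors $x_k+d_k-x_*$ and $y_k-x_*$ are $o(\|e_k\|)$, and*
$$h(y_k)=o(\|e_k\|^2),\qquad f(y_k)=f_*+o(\|e_k\|^2),\qquad m_k(d_k)=f_*+o(\|e_k\|^2).$$

*Proof.* Put $u_k=e_k+d_k$ and $s_k=\|e_k\|+\|d_k\|$. Since $\big|\|d_k\|-\|t_k\|\big|\le\|n_k\|\to0$, (L5) gives
$$H_kd_k+\sigma_k\|t_k\|d_k=Wd_k+o(\|d_k\|). \tag{3.3}$$
By (2.4), (3.1), (3.3) and $A_kN_k=0$,
$$\nabla q_k(t_k^N)=N_k^T\big(g_k+H_kd_k+\sigma_k\|t_k\|d_k\big)=N_k^TWu_k+o(s_k). \tag{3.4}$$
Hence (2.3) and (3.1) yield
$$N_kN_k^TWu_k=o(s_k),\qquad A_ku_k=A_ke_k-c_k=o(s_k).$$
By (L3), $N_kN_k^T=I-A_k^+A_k$ tends to the orthogonal projector onto $\ker A(x_*)$. So any limit point $p$ of the bounded sequence $u_k/s_k$ lies in $\ker A(x_*)$, and $Wp$ is orthogonal to that space. Then $p^TWp=0$, and $p=0$ by (L4). Thus $u_k=o(s_k)$. As $s_k\le2\|e_k\|+\|u_k\|$, it follows that $u_k=o(\|e_k\|)$, that is, $d_k=-e_k+o(\|e_k\|)$.

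By (2.4), $c(x_k+d_k)=O(\|d_k\|^2)$. Therefore $w_k=O(\|e_k\|^2)$ and $y_k-x_*=u_k+w_k=o(\|e_k\|)$. By continuity of $A$ and (2.4),
$$c(y_k)=c(x_k+d_k)+A_kw_k+o(\|w_k\|)=o(\|e_k\|^2).$$
Now (3.2) at $x=y_k$ gives $f(y_k)-f_*=o(\|e_k\|^2)$.

Finally, (2.4), (3.1), (3.3) and $t_k\to0$ give
$$g_k^Td_k=-\lambda_*^Tc_k-e_k^TWe_k+o(\|e_k\|^2),\qquad d_k^TH_kd_k=e_k^TWe_k+o(\|e_k\|^2).$$
So $m_k(d_k)=f_k-\lambda_*^Tc_k-\frac12e_k^TWe_k+o(\|e_k\|^2)$, which is $f_*+o(\|e_k\|^2)$ by (3.2). □

We summarize the whole filter by the number
$$\delta_k=\inf\big\{\max\{a,\,b-f_*\}:\ (a,b)\in\mathscr F_k\big\}.$$
A point $x$ with $E(x)<\delta_k$ cannot be rejected in Step 2(b). Let $\theta=1-\max\{\gamma_h,\gamma_f\}>0$.

**Lemma 3.3.** *Under Assumptions L and (2.3), the following hold for every $k$.*

*(i) $\max\{a,b-f_*\}\ge\theta E_k$ for all $(a,b)\in\mathscr G_k$. Consequently $\delta_{k+1}\ge\min\{\delta_k,\theta E_k\}$.*

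*(ii) $\delta_k>0$.*

*Proof.* (i) If $E_k=h_k$, then $a\ge(1-\gamma_h)E_k$. Otherwise $E_k=f_k-f_*>h_k$, and $b-f_*\ge E_k-\gamma_fh_k\ge(1-\gamma_f)E_k$. The bound on $\delta_{k+1}$ follows from $\mathscr F_{k+1}\subset\mathscr F_k\cup\mathscr G_k$.

(ii) We have $\delta_0=h_{\max}>0$ and $E_k\ge h_k$. By (i), it suffices to show that the filter is unchanged when $h_k=0$. In that case $n_k=0$, so (2.2) holds. Also $\nabla q_k(0)=N_k^Tg_k\ne0$, since $x_k$ is not a KKT point. By (L2) and (2.3),
$$-g_k^Td_k\ge\Delta_k=-q_k(t_k^N)>0 .$$
Thus (2.5) holds for every $\alpha>0$, and $\alpha_k^{\min}=0$ by (2.6). This rules out the updates in Steps 2(d) and 3. □

**Theorem 3.4.** *Suppose that Assumptions L hold and that the tangential steps are exact minimizers or, more generally, satisfy (2.3). Then $x_{k+1}=x_k+d_k+w_k$ for all sufficiently large $k$, and $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

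*Proof.* We first check the descent test in Step 2(c). By Lemmas 3.1 and 3.2, both $\Delta_k$ and $f_k-f(y_k)$ equal $f_k-f_*+o(E_k)$. Consider the large $k$ for which (2.5) holds with $\alpha=1$. For these, $0\le\Delta_k\le2E_k$, so (2.5) and $\tau>\phi$ give $h_k=O(E_k^{\tau/\phi})=o(E_k)$. Hence $E_k=f_k-f_*$, and
$$f_k-f(y_k)-\mu\Delta_k=(1-\mu)E_k+o(E_k)>0. \tag{3.5}$$

Now put $\varepsilon_k=\theta\kappa\|e_k\|^2$. By the same two lemmas, we can choose $K$ so that, for all $k\ge K$, test (2.2) holds, (2.5) with $\alpha=1$ implies (3.5), and
$$E(y_k)<\varepsilon_k\le\theta E_k,\qquad\|y_k-x_*\|\le\|e_k\|. \tag{3.6}$$
Lemma 3.3(i) then gives, for $k\ge K$,
$$(h(y_k),f(y_k))\notin\mathscr G_k,\qquad\delta_{k+1}\ge\min\{\delta_k,\varepsilon_k\}. \tag{3.7}$$

Some $k\ge K$ satisfies
$$\varepsilon_k\le\delta_k. \tag{3.8}$$
Indeed, otherwise (3.7) and Lemma 3.3(ii) would give $\varepsilon_k>\delta_k\ge\delta_K>0$ for all $k\ge K$, whereas $\varepsilon_k\to0$.

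Let (3.8) hold at some $k\ge K$. Then $E(y_k)<\delta_k$, so $y_k$ passes Step 2(b). If (2.5) holds, $y_k$ is accepted in Step 2(c) by (3.5). If (2.5) fails, it is accepted in Step 2(d) by (3.7). Thus $x_{k+1}=y_k$, and (3.6)–(3.8) give
$$\varepsilon_{k+1}\le\varepsilon_k\le\delta_{k+1}.$$
This is (3.8) at $k+1$. By induction, $x_{k+1}=y_k$ for all large $k$, and Lemma 3.2 gives $e_{k+1}=o(\|e_k\|)$. □

The next two remarks compare this statement with [4, Theorem 3.10]. They are not needed for the proof.

**Remark 3.5.** The conclusion in [4] allows either $x_{k+1}=x_k+d_k$ or $x_{k+1}=y_k$. Algorithm 1 always includes the correction, and Theorem 3.4 establishes the second alternative. Suppose instead that, as in [5], the point $x_k+d_k$ is submitted to the tests first, and $y_k$ is tried only if it is rejected. The three lemmas are unaffected. By Lemma 3.2 we may enlarge $K$ so that also $\|x_k+d_k-x_*\|\le\|e_k\|$ for $k\ge K$. Under (3.8), one of the two points is accepted, and again $\varepsilon_{k+1}\le\varepsilon_k\le\delta_{k+1}$. So this variant eventually always takes one of the two full steps, and it converges Q-superlinearly.

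**Remark 3.6.** The residual condition in (2.3) is necessary. Suppose that Assumptions L and the conclusion of [4, Theorem 3.10] hold, and that the tangential steps merely satisfy $q_k(t_k^N)\le0$. By (L2), (L3) and (3.1),
$$\sigma_{\min}\|t_k\|^2\le3\|\nabla q_k(0)\|\to0 .$$
Hence $d_k\to0$ and $w_k=O(\|d_k\|^2)$. In the notation of Lemma 3.2, $u_k$ equals $e_{k+1}$ or $e_{k+1}-w_k$, so $u_k=o(s_k)$. Since $s_k\le2\|d_k\|+\|u_k\|$, we get $s_k=O(\|d_k\|)$. Identity (3.4), which was derived without (2.3), now gives $\nabla q_k(t_k^N)=o(\|d_k\|)$.

## 4. CONCLUSION

Under Assumptions L and (2.3), acceptance of full steps comes down to the inequality $\theta\kappa\|x_k-x_*\|^2\le\delta_k$. It must hold at some late iteration, and it then holds at every later one. This proves Gao's theorem without penalty functions. The same proof covers all $\mu\in(0,1)$ and $0<\phi<\tau$, as well as inexact tangential steps satisfying (2.3). Since the algorithm is unchanged, we report no new numerical experiments.
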